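# PRE-SET WEIGHTS IN $L_p$-SCALARIZATION AND APPROXIMATION OF THE PARETO SET

Claude

*Autonomous unpublished manuscript*

We determine how many weight vectors, fixed before the problem is seen, the weighted $L_p$-scalarization needs so that convex combinations of its solutions approximate the Pareto set of every convex problem within a factor $1+\varepsilon$. For $m$ criteria, deviations from the goals in $[1,R]$ with $R\ge2$, and $\varepsilon\le1/20$, the number is $(\Theta(\ln R)/\delta)^{m-1}$ with absolute implied constants, where $\delta=\max\{\varepsilon,\sqrt{\varepsilon/(pq)}\}$ and $1/p+1/q=1$. For fixed $1<p<\infty$ this is the best worst-case order available to any method, whereas for $p=1$ and $p=\infty$ the exponent of $1/\varepsilon$ doubles. Two randomized rounds of weights attain the best order for every $p$.

Keywords: multicriteria optimization, scalarization, $L_p$-norm, pre-set weights, convex Pareto set

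AMS Subject Classification: 90C29, 52A27

## 1. INTRODUCTION

When $m$ criteria $f_i$ are to be maximized over a set $X$, a standard device of goal programming [17] is to choose goals $g_i$, weights $v_i\ge0$ and an exponent $1\le p\le\infty$, and to minimize

$$\Big(\sum_{i=1}^m\big(v_i|g_i-f_i(\boldsymbol x)|\big)^p\Big)^{1/p}.$$

Šipošová [20] asked how the solutions are related to the Pareto optimal points, and what effect the pre-setting of goals and weights has. She studied weights that make a given Pareto optimal point of a convex problem a solution, passing from $p=1$ to $p>1$ by Hölder's inequality. Such weights are computed from the point to be found, and from this viewpoint all exponents look alike.

In practice a finite list of weights is often fixed first, as in decomposition methods [22], and the exponent is then known to matter [21]. We ask how long the list must be if convex combinations of its solutions are to approximate the whole Pareto set of every convex problem with relative error $\varepsilon$.

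Let the deviations $g_i-f_i$ lie in $[1,R]$ with $R\ge2$, let $\varepsilon\le1/20$, and let $q$ be the conjugate exponent. Our main result is that the least length is

$$\left(\frac{\Theta(\ln R)}{\max\{\varepsilon,\sqrt{\varepsilon/(pq)}\}}\right)^{m-1},$$

with constants independent of $m$, $p$, $R$ and $\varepsilon$. Some convex problems need $(\Omega(\ln R)/\sqrt\varepsilon)^{m-1}$ points however these are chosen. Thus, for $p=2$, pre-setting the weights costs only an absolute constant factor in the worst-case error. The two most popular choices, the weighted sum ($p=1$) and the Tchebycheff function ($p=\infty$), have the worst order.

Approximate Pareto sets of size $O((\varepsilon^{-1}\ln R)^{m-1})$ go back to [15], and the convex version used here to [8]. The non-adaptive methods of [8, 10] use weighted sums on grids of mesh proportional to $\varepsilon$; for adaptive variants see [11, 14]. The exponent $(m-1)/2$ is classical in the approximation of convex bodies. Dudley [9] and Bronshtein and Ivanov [5] obtain it by projecting a net of a surrounding sphere onto the body. This is the closest ancestor of our list, but it moves the goal, measures Euclidean error, and has constants depending on the dimension. The dimension-free bound of [13] uses points chosen with knowledge of the body. For sequential methods with this exponent see [1, 2, 18], and, up to a logarithm, [19]; in [1] the exponent is shown to be the same for all $1<p<\infty$. We know of no earlier determination of the cost of pre-set weights, or of its dependence on $p$.

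Section 2 fixes the setting, and Section 3 proves the main result. In Section 4 we find the sharp constant for $1<p<\infty$, large $R$ and small $\varepsilon$. Up to a factor tending to $1$ as $m\to\infty$, the error of the best list is then proportional to $pq$, and for $p=2$ it is at most twice the best worst-case error of any method. In Section 5 we show that a randomized method with one additional round of weights has the optimal order for every $p$. Section 6 contains some remarks.

## 2. CONVEX PARETO SETS AND SCALARIZATION

Let $m\ge2$, and let $Y$ be the set of deviation vectors $(g_i-f_i(\boldsymbol x))_{i=1}^m$, $\boldsymbol x\in X$, so that smaller vectors are better. Throughout, $Y$ is a non-empty compact subset of $[1,R]^m$, where $R\ge2$. Changes of units are absorbed by the weights. For example, if each goal exceeds the maximum of its criterion by the range of that criterion, we may take $R=2$. The problem is *convex* if $Y+\mathbb R^m_+$ is convex.

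Put $d=m-1$ and $L=\ln R$. The letters $c,C$ denote positive absolute constants which may change from line to line. Operations on vectors are coordinatewise, $a\cdot z$ is the scalar product, and

$$\langle u\rangle=\frac1m\sum_{i=1}^m u_i,\qquad \|u\|_p=\langle|u|^p\rangle^{1/p},\qquad \|u\|_\infty=\max_i|u_i|.$$

For a non-zero weight $v\ge0$, the scalarized problem is

$$\Phi_Y(v)=\min_{y\in Y}\|vy\|_p. \tag{1}$$

We have $p+q=pq$, which is read as $\infty$ for $p=1$ and $p=\infty$.

A finite set $P\subset Y$ is an *$\varepsilon$-convex Pareto set* [8] if for each $y\in Y$ some $b\in\operatorname{conv}P$ satisfies $b\le(1+\varepsilon)y$. By separation and continuity (compare [11, Proposition 2.9]), this is equivalent to

$$\min_{b\in P}\langle wb\rangle\le(1+\varepsilon)\langle wy\rangle\quad\text{for all }w>0,\ y\in Y. \tag{2}$$

A *$k$-round method* knows $m,p,R,\varepsilon$ but not $Y$. In each round it submits a list of weights and receives an optimal point of (1) for each of them, with ties broken arbitrarily. Its output is the set of points received. Let $N_k$ be the least $N$ such that some $k$-round method, possibly randomized, submits at most $N$ weights in total and, for each convex problem, outputs an $\varepsilon$-convex Pareto set with probability at least $1/2$. Pre-set weights are the case $k=1$.

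We need two tools. For $w,y>0$, call any positive multiple $v$ of $w^{1/p}y^{-1/q}$ a *Hölder weight* of $(w,y)$. This is the weight used in the proof of [20, Proposition 4]. It satisfies

$$\|vy\|_p\,\|w/v\|_q=\langle wy\rangle. \tag{3}$$

If $y\in Y$ and $b$ is optimal for another weight $v'>0$, then Hölder's inequality gives

$$\langle wb\rangle\le\|v'b\|_p\|w/v'\|_q\le\|v'y\|_p\|w/v'\|_q. \tag{4}$$

The right-hand side is smallest at $v'=v$. For $1<p<\infty$ it is smooth, so rounding $v$ costs only a second-order error. For $p=2$ this is the phenomenon behind the Kantorovich inequality.

The second tool is the subgradient optimality condition. If the problem is convex, $b$ is optimal for $v$, and $\Phi=\Phi_Y(v)$, then there is $\zeta\ge0$ with $\|\zeta\|_q=1$ and

$$\langle\zeta vy\rangle\ge\langle\zeta vb\rangle=\Phi\quad\text{for all }y\in Y. \tag{5}$$

For $p<\infty$ we have $\zeta=(vb/\Phi)^{p-1}$, with $0^0=1$. For $p=\infty$, $\zeta_i$ vanishes whenever $v_ib_i<\Phi$.

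## 3. THE NUMBER OF PRE-SET WEIGHTS

We first divide the weights into boxes. Let $K=\lceil\log_2 4R\rceil$ and $\kappa=2^{-K}$. Every positive weight has a multiple $v$ with $1\le\|v\|_p<2$ whose largest coordinate is $v_j=2^{k_j}$ for an integer $k_j\ge0$. Call an index $i\ne j$ *small* if $v_i<\kappa$, and *ordinary* otherwise. The *box* of $v$ is the product of the following sets:

- the point $\{2^{k_j}\}$ in coordinate $j$;
- the interval $[0,\kappa]$ in each small coordinate;
- the interval $[2^{k_i},2^{k_i+1}]$, where $k_i=\lfloor\log_2v_i\rfloor$, in each ordinary coordinate.

**Proposition 1.** There are at most $(CL)^d$ boxes. If $D=K+\lceil\log_22m\rceil$, then at most $m^2D^d$ boxes have no small index, and at most $m^3(D+1)^{d-1}$ have a small index. For every $v$ in a box and every $y\in[1,R]^m$,

$$\|vy\|_p>1/4\ge\kappa R. \tag{6}$$

P r o o f. Let $v^0$ be a vector defining the box. Then

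$$\sum_{k_i\ge0}(k_i+1)\le\sum_iv^0_i\le m\|v^0\|_p<2m.$$

In each coordinate, give the choice of an exponent $k\ge0$ the mass $2^{-k-1}$, and give each of the other $K+1$ choices the mass $1$. Every box has product mass at least $4^{-m}$. The total mass, summed also over $j$, is at most $m(K+2)^d$. Hence there are at most $m4^m(K+2)^d\le(CL)^d$ boxes.

The other two counts hold because $k_j$ has at most $m$ possible values and each ordinary exponent has at most $D$. Finally, every $v$ in the box satisfies $v^0\le2v+\kappa$, so $\|vy\|_p\ge\|v\|_p\ge(1-\kappa)/2>1/4$. □

For a positive integer $n$, let $V_n$ consist of those points of the boxes whose ordinary coordinates have the form $2^{k_i+s_i/n}$ and whose small coordinates have the form $\kappa(s_i/n)^2$, with $s_i\in\{1,\dots,n\}$. Each box contributes $n^d$ points, all strictly positive.

**Proposition 2.** For every problem, convex or not, the solutions of (1) for $v\in V_n$ form an $\varepsilon$-convex Pareto set with $\varepsilon=3\min\{1/n,\ pq/n^2\}$.

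P r o o f. Fix $w>0$ and $y\in Y$, and scale their Hölder weight $v$ into its box. Round $v$ upwards to the nearest point $v'$ contributed by this box, and put $\theta=v'/v\ge1$. For ordinary $i$ we have $\theta_i\le2^{1/n}\le1+1/n$. For small $i$ write $v_i=\kappa x_i^2$ and $v_i'=\kappa x_i'^2$, so that $0<x_i\le x_i'\le\min\{1,x_i+1/n\}$.

By (6), $(v_i'-v_i)y_i\le v_iy_i/n+2\|vy\|_p/n$ for all $i$. Hence $\|v'y\|_p\le(1+3/n)\|vy\|_p$. Also $\|w/v'\|_q\le\|w/v\|_q$. Now (3) and (4) give (2) with $\varepsilon=3/n$.

It remains to prove the second bound when $1<p\le n$, since otherwise it follows from the first. Put $\mu=wy/\langle wy\rangle=(vy/\|vy\|_p)^p$. Then $\langle\mu\rangle=1$, and $\mu_i\le x_i^{2p}$ for small $i$ by (6). By the inequality of arithmetic and geometric means,

$$\frac{\|v'y\|_p\|w/v'\|_q}{\langle wy\rangle}=\langle\mu\theta^p\rangle^{1/p}\langle\mu\theta^{-q}\rangle^{1/q}\le1+\langle\mu\psi(\theta)\rangle,\qquad\psi(s)=\frac{s^p-1}p+\frac{s^{-q}-1}q.$$

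We have $a^2-1-2\ln a\le2(a-1)^2$ for $a\ge1$, and $e^{-t}-1+t\le t^2/2$ for $t\ge0$. Taking $a=s^{p/2}$ and $t=q\ln s$ gives

$$\psi(s)\le\frac2p(s^{p/2}-1)^2+\frac q2\ln^2s\qquad(s\ge1).$$

For ordinary $i$ we have $\theta_i^{p/2}-1\le p/(2n)$ and $\ln\theta_i\le1/n$, so $\psi(\theta_i)\le pq/(2n^2)$. For small $i$,

$$\mu_i(\theta_i^{p/2}-1)^2\le(x_i'^p-x_i^p)^2\le\frac{p^2}{n^2},\qquad\mu_i\ln^2\theta_i\le x_i^2\Big(\frac2{nx_i}\Big)^2=\frac4{n^2},$$

so $\mu_i\psi(\theta_i)\le2pq/n^2$. Therefore $\langle\mu\psi(\theta)\rangle\le3pq/n^2$, and (4) completes the proof. □

From now on let $0<\varepsilon\le1/20$ and $\delta=\max\{\varepsilon,\sqrt{\varepsilon/(pq)}\}$. For the lower bound we hide a single vertex at a random place, with its sharpness adapted to $p$.

**Proposition 3.** For all $1\le p\le\infty$ we have $N_1\ge(cL/\delta)^d$, even if $Y$ is known to be a polytope.

P r o o f. Let $\gamma$ be the point of $[5\varepsilon,1/2]$ nearest to $\sqrt{\varepsilon p/q}$. Then

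$$\gamma/p+\varepsilon/(\gamma q)\le10\delta. \tag{7}$$

Indeed, if $\gamma=\sqrt{\varepsilon p/q}$, the left side equals $2\sqrt{\varepsilon/(pq)}$. If $\sqrt{\varepsilon p/q}<5\varepsilon$, then $1/q<25\varepsilon$ and the left side is at most $10\varepsilon$. If $\sqrt{\varepsilon p/q}>1/2$, then $1/p<4\varepsilon$ and it is at most $4\varepsilon$.

Let $U$ be the polytope $\{u\in\mathbb R^m:u\ge1/2,\ \langle|u-1|\rangle\le\gamma\}$. Choose $t$ uniformly in $[L/3,2L/3]^m$, and put

$$Y_t=\{e^t(1+z)\in[1,R]^m:\ \langle uz\rangle\ge0\text{ for all }u\in U\}.$$

By (2) with $y=e^t$ and $w=e^{-t}$, a successful method must receive a point $b=e^t(1+z)$ with $\langle z\rangle\le\varepsilon$. It suffices to show that a fixed weight $v$ has such an optimal point with probability at most $(C\delta/L)^d$. A union bound then applies to every list independent of $t$.

Suppose that $b$ is such a point. Then $\langle(1-u)z\rangle\le\varepsilon$ for all $u\in U$. Take first $u_i=1+\gamma m$ with the other coordinates equal to $1$, and then $u=1-\gamma\operatorname{sgn}z$. This gives

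$$z_i\ge-\varepsilon/\gamma\ge-1/5,\qquad\langle|z|\rangle\le\varepsilon/\gamma.$$

In particular $b_i\ge\frac45\,2^{1/3}>1$ for all $i$.

Let $A=\{i:b_i=R\}$ and $\alpha=|A|/m$. On $A$ we have $z_i\ge L/3$. If $\alpha>0$, take $u=1-\min\{1/2,\gamma/\alpha\}$ on $A$ and $u=1$ elsewhere. This gives $\min\{\alpha/2,\gamma\}L/3\le\varepsilon$. Since $\gamma L/3>\varepsilon$, we obtain

$$|A|\le6\varepsilon m/L<m. \tag{8}$$

By (5) and linear programming duality, $\zeta ve^t=\lambda u-\nu$, where $\lambda\ge0$, $u\in U$, and $\nu\ge0$ is supported on $A$. The left side is non-negative and non-zero, so $\lambda>0$. Thus $\zeta_iv_ie^{t_i}=\lambda u_i>0$ for $i\notin A$. The description of $\zeta$ after (5) now gives, for every $p$ and some real $\beta$,

$$t_i+\ln v_i=\beta+r_i,\qquad r_i=\frac1p\ln u_i-\frac1q\ln(1+z_i)\qquad(i\notin A). \tag{9}$$

As $|\ln s|\le2|s-1|$ for $s\ge1/2$, inequality (7) implies $\sum_{i\notin A}|r_i|\le20m\delta$. If $j\notin A$ minimizes $|r_j|$, it follows that

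$$\sum_{i\notin A}\big|(t_i+\ln v_i)-(t_j+\ln v_j)\big|\le40m\delta.$$

For fixed $A$, $j$ and $t_j$, this confines $l=d-|A|$ coordinates of $t$ to a set of volume $(80m\delta)^l/l!$. The probability of that event is at most

$$\frac{(240m\delta/L)^l}{l!}\le e^m\,240^d\,(\delta/L)^d\,(L/\delta)^{|A|}.$$

By (8), the last factor is at most $(L/\varepsilon)^{6\varepsilon m/L}\le e^{3m}$. Summing over the at most $m2^m$ choices of $A$ and $j$ finishes the proof. □

Propositions 1–3, with $n=\lceil3/\delta\rceil$, give the main result.

**Theorem 1.** For all $m\ge2$, $R\ge2$, $1\le p\le\infty$ and $0<\varepsilon\le1/20$,

$$(cL/\delta)^{m-1}\le N_1\le(CL/\delta)^{m-1}.$$

The upper bound is attained by an explicit deterministic list of positive weights, which also works for non-convex problems.

To compare this with arbitrary methods we use a volume argument of a standard type, keeping track of its constant.

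**Proposition 4.** Every $\varepsilon$-convex Pareto set of the convex set $Y^*=\{y\in[1,R]^m:\langle\ln y\rangle\ge L/2\}$ has at least $(cL/\sqrt\varepsilon)^d$ points. If $\varepsilon\le\varepsilon_0(m)$, it has at least $m^{-C}\big(L^2/(4\pi e\varepsilon)\big)^{d/2}$ points.

P r o o f. Parametrize $T=\{t\in[0,L]^m:\langle t\rangle=L/2\}$ by its first $d$ coordinates. Its volume is then at least $L^d/d$, because a sum of $d$ independent uniform variables on $[-L/2,L/2]$ has a symmetric unimodal density.

For each $t\in T$, condition (2) requires a point $e^s\in P$ with $\langle e^{s-t}\rangle\le1+\varepsilon$. Since $\langle s-t\rangle\ge0$, this implies $\sum_{i\le d}\rho(s_i-t_i)\le m\varepsilon$, where $\rho(a)=e^a-1-a\ge0$. For fixed $s$, these $t$ occupy volume at most

$$e^{m/2}I^d,\qquad\text{where }I=\int_{\mathbb R}e^{-\rho(a)/(2\varepsilon)}\,da.$$

So $|P|\ge L^d/(d\,e^{m/2}I^d)$. From $\rho(a)\ge\min\{a^2,|a|\}/3$ we get $I\le C\sqrt\varepsilon$. Dominated convergence gives $I\sim\sqrt{4\pi\varepsilon}$ as $\varepsilon\to0$. □

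## 4. PRE-SET WEIGHTS AND THE CHOICE OF THE EXPONENT

The constants in Theorem 1 do not separate $p=2$ from, say, $p=3$. We now determine them for large $R$ and small $\varepsilon$. Let $\omega$ be the volume of a Euclidean ball of radius $\sqrt m$ in $\mathbb R^d$. By Stirling's formula,

$$m^{-C}\le\omega\,(2\pi e)^{-d/2}\le m^C.$$

We need one net that serves many ellipsoids at once. It comes from the random covering method of Rogers [16].

**Proposition 5.** There is a periodic set $\Lambda\subset\mathbb R^d$, with at most $m^C/\omega$ points per unit volume, with the following property. For all $t\in\mathbb R^d$ and $a\in\mathbb R^d_+$ with $\sum a_i\le m$, some $\tau\in\Lambda-t$ satisfies

$$\|\tau\|_\infty\le m+1,\qquad\sum a_i\tau_i^2\le m(1+1/m)^2.$$

P r o o f. Round each $a_i$ up to a positive multiple $a_i'$ of $1/m$, so that $\sum a_i'\le m+1$. The ellipsoid $\{\sum a_i'\tau_i^2\le m\}$ lies in $[-m,m]^d$. Its volume is $\omega\prod(a_i')^{-1/2}\ge\omega(1+2/d)^{-d/2}\ge\omega/e$.

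Modulo $2m\mathbb Z^d$, there are at most $(4m^4)^d$ translates of such ellipsoids by points of $m^{-1}\mathbb Z^d$. By a union bound, independent uniform points of the torus $\mathbb R^d/2m\mathbb Z^d$, taken with density $Cd\ln m/\omega$, meet all of them with positive probability. Let $\Lambda$ be the periodic extension of such a set. Rounding $t$ to $m^{-1}\mathbb Z^d$ changes each $\tau_i$ by at most $1/m$, and changes $(\sum a_i\tau_i^2)^{1/2}$ by at most $\sqrt m/m$. □

**Theorem 2.** Let $m\ge2$ and $1<p<\infty$. If $R\ge R_0(m)$ and $\varepsilon\le\varepsilon_0(m,p)$, then

$$m^{-C}\le N_1\Big(\frac{8\pi e\,\varepsilon}{pq\,L^2}\Big)^{d/2}\le m^C.$$

The upper bound is attained by a deterministic list.

P r o o f. Put $\Delta=2\sqrt{\varepsilon/(pq)}$. We must show that $N_1$ is within a factor $m^C$ of $L^d/(\omega\Delta^d)$. The symbol $o(1)$ refers to $\varepsilon\to0$ with $m$ and $p$ fixed, uniformly in $R$.

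*Lower bound.* Let $L\ge4m$ and $\gamma=\sqrt{\varepsilon p/q}$. Choose $t$ uniformly in $[1,L-1]^m$. Define $Y_t$ as in Proposition 3, but with $U=\{u:\|u-1\|_2\le\gamma\}$. The constraint then reads $\langle z\rangle\ge\gamma\|z\|_2$.

Suppose that $b=e^t(1+z)$ is optimal for $v$ and that $\langle z\rangle\le\varepsilon$. Then $\|z\|_2\le\varepsilon/\gamma=o(1)$, so $b$ is interior to $[1,R]^m$. By (5), the vector $\zeta ve^t$ lies in the dual of the cone $\{\langle z\rangle\ge\gamma\|z\|_2\}$. It therefore equals $\lambda u$ with $\lambda>0$ and $u\in U$. For small $\varepsilon$ we have $u>0$, so (9) holds for all $i$, and

$$\|r\|_2\le(1+o(1))\big(\gamma/p+\varepsilon/(\gamma q)\big)=(1+o(1))\Delta.$$

Thus $t$ is within Euclidean distance $(1+o(1))\sqrt m\,\Delta$ of a line determined by $v$. This has probability at most

$$(1+o(1))\frac{\sqrt m\,L\,\omega\Delta^d}{(L-2)^m}\le\frac{C\sqrt m\,\omega\Delta^d}{L^d}.$$

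The union bound gives the claim.

*Upper bound.* In boxes with a small index, use the points of $V_n$ with $n=\lceil3/\delta\rceil\le7/\Delta$. The proof of Proposition 2 gives (2) whenever the Hölder weight belongs to such a box. By Proposition 1, these points number at most $L^d/(\omega\Delta^d)$ if $R\ge R_0(m)$.

For each remaining box let $h=(1-1/m)\Delta$. Take all $v'$ with $v_j'=2^{k_j}$ such that $(\ln v_i')_{i\ne j}$ belongs to $h\Lambda$ and is within $(m+1)h$, in the maximum norm, of the logarithmic image of the box. This image is a cube of side $\ln2$. The total number of these weights is at most

$$(1+o(1))\,m^2D^d\,(\ln2/h)^d\,m^C/\omega.$$

This has the required size for $R\ge R_0(m)$, since $D\ln2\le L+C\ln m$ and $(1-1/m)^{-d}\le e$.

Let the Hölder weight $v$ of $(w,y)$ belong to such a box, and put $\mu=wy/\langle wy\rangle$. By Proposition 5, the list contains $v'=v\theta$ with

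$$\theta=1+o(1),\qquad\langle\mu\ln^2\theta\rangle\le(1-m^{-2})^2\Delta^2.$$

Let $b=ys$ be optimal for $v'$. Condition (5) says that $\langle\mu\theta^ps^{p-1}(1-s)\rangle\ge0$. Hence

$$\frac{\langle wb\rangle}{\langle wy\rangle}-1=\langle\mu(s-1)\rangle\le\big\langle\mu(s-1)(1-\theta^ps^{p-1})\big\rangle.$$

The product $(s_i-1)(1-\theta_i^ps_i^{p-1})$ is positive only if $s_i$ lies between $1$ and $\theta_i^{-q}$. In that case, with $a=\ln s_i$, it equals

$$(1+o(1))\,(-a)\big(p\ln\theta_i+(p-1)a\big)\le(1+o(1))\,\frac{pq}4\ln^2\theta_i.$$

The relative error is therefore at most $(1+o(1))(1-m^{-2})^2\varepsilon$, which is at most $\varepsilon$ for small $\varepsilon$. □

In the range of Theorem 2, the length $N=N_1$ and the error are related by

$$\varepsilon=\Big(1+O\Big(\frac{\ln m}m\Big)\Big)\,\frac{pq}2\cdot\frac{L^2N^{-2/d}}{4\pi e}.$$

By Proposition 4, the last fraction is, up to a factor of the same form, a lower bound for the error of any $N$ points of $Y^*$. The factor $pq/2$ has its unique minimum, equal to $2$, at $p=2$.

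## 5. CHOOSING THE WEIGHTS IN TWO ROUNDS

Theorem 1 shows a loss for $p$ near $1$ and $\infty$. We now remove it with one further round of weights, by recovering the function $\Phi_Y$ from its values. We use a functional form of Macbeath regions (see [3]), Caffarelli's centred sections [6], and the idea of repairing a random sample in a second stage [7].

In this section $|T|$ denotes the volume of a body $T\subset\mathbb R^d$, and $T^\circ$ its polar. If a convex body $T$ has centroid $0$, then the Milman–Pajor inequality [12] and the Bourgain–Milman inequality ([4]; for this form see [13, Section 10]) state that

$$|T|\le2^d\,|T\cap(-T)|,\qquad|T|\,|T^\circ|\ge c^d/d!. \tag{10}$$

Let $Q=[-1,1]^d$. Lipschitz constants refer to the maximum norm. Let $\mathcal F$ be the class of convex $5$-Lipschitz functions $F$ on $\mathbb R^d$ with $F(0)=0$ and $F(x)\ge3\|x\|_\infty-4$. For $F\in\mathcal F$ and $\eta>0$ define the symmetric convex body

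$$B_F(x,\eta)=\{z:F(x+z)+F(x-z)-2F(x)\le\eta\}.$$

It contains $(\eta/10)Q$, and it lies in $7Q$ if $x\in2Q$ and $\eta\le10$. Convexity gives $\lambda B_F(x,\eta)\subset B_F(x,\lambda\eta)$ for $0<\lambda\le1$. If $\ell$ is an affine function supporting $F$ at $x$, then

$$0\le F-\ell\le\eta\quad\text{on }x+B_F(x,\eta). \tag{11}$$

**Proposition 6.** For $F\in\mathcal F$ and $0<s\le2^d$, let $\eta_s(x)=\inf\{\eta>0:|B_F(x,\eta)|\ge s\}$. Then $\eta_s\le10$ and

$$\int_{2Q}\eta_s(x)^d\,dx\le C^ds^2.$$

P r o o f. The first claim holds because $Q\subset B_F(x,10)$. Call a pair $(x,a)$ *good* if the set $\{x':F(x')-a\cdot x'\le F(x)-a\cdot x\}$ is bounded and has volume at most $2^ds$. We estimate the measure of the good pairs in two ways.

If $(x,a)$ is good, then $F(x')-a\cdot x'$ attains its minimum. So $a$ is a subgradient, and $\sum|a_i|\le5$. For fixed $a$, the good $x$ lie in a union of nested sublevel sets, each of volume at most $2^ds$. Hence the good pairs have measure at most $20^ds/d!$.

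Now fix $x$ with $h=\eta_s(x)/4>0$. Put $\varphi(z)=F(x+z)-F(x)$ and

$$T_a=\{z:\varphi(z)-a\cdot z\le h\},\qquad J(a)=\int\big(h+a\cdot z-\varphi(z)\big)_+\,dz.$$

The function $J$ is lower semicontinuous, finite at $0$, and tends to infinity with $\|a\|_\infty$. So it has a minimizer $a_0$. The set $T=T_{a_0}$ is bounded, since a recession direction would make $J(a_0)$ infinite. The sets $T_a$ are then uniformly bounded for $a$ near $a_0$, and differentiation gives $\int_Tz\,dz=0$. Moreover $T\cap(-T)\subset B_F(x,2h)$, which has volume less than $s$. By (10),

$$|T|\le2^ds,\qquad|T^\circ|\ge c^d/(d!\,s).$$

Let $a\in a_0+(h/2)T^\circ$. Any $z\notin T$ lies on the boundary of $rT$ for some $r>1$, and convexity gives $\varphi(z)-a_0\cdot z\ge rh>(a-a_0)\cdot z$. Thus $(x,a)$ is good. By Fubini's theorem,

$$\int_{2Q}\Big(\frac{\eta_s(x)}8\Big)^d\frac{c^d}{d!\,s}\,dx\le\frac{20^ds}{d!}.\qquad□$$

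**Proposition 7.** Let $0<\varepsilon\le1$. There is a randomized procedure which evaluates an unknown convex $1$-Lipschitz function $F$ on $Q$ in two rounds, at an expected number of at most $(C/\sqrt\varepsilon)^d$ points, with the following guarantee. Every convex $1$-Lipschitz function $G$ on $Q$ with the same values at these points satisfies $|F-G|\le\varepsilon$ on $Q$.

P r o o f. *Reduction to $\mathcal F$.* Include $0$ in the first round and subtract $F(0)$. With $t=\max\{1,\|x\|_\infty\}$, extend $F$ to $\mathbb R^d$ by the formula $tF(x/t)+4(t-1)$. On $Q$, the function $F$ is a supremum of functions $a\cdot x+\beta$ with $\sum|a_i|\le1$ and $-2\le\beta\le0$. The extension is the supremum of the convex functions $a\cdot x+(\beta+4)t-4$. It belongs to $\mathcal F$, the lower bound following from $F\ge-1$ on $Q$. Each of its values costs one evaluation in $Q$. Extending $G$ in the same way, we may assume that $F,G\in\mathcal F$ and that evaluations are allowed everywhere.

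*What a sample certifies.* Let $B$ be a symmetric convex body. Call a finite set $S$ *dense in $x+B$* if it meets $x+z+\frac14B$ for every $z\in\frac34B$. Suppose that this holds with $B\subset B_F(x,\eta)$, and that $G=F$ on $S$. We claim that

$$|G(x)-F(x)|\le\eta,\qquad\tfrac12B\subset B_G(x,4\eta). \tag{12}$$

Subtract the function $\ell$ of (11) from $F$ and $G$. Then $F(x)=0$, and $0\le G\le\eta$ on $S'=S\cap(x+B)$. Since $x+\frac34B\subset\operatorname{conv}S'+\frac14B$, comparison of support functions gives $x+\frac12B\subset\operatorname{conv}S'$. Hence $G\le\eta$ on $x+\frac12B$. Some $z\in\frac14B$ has $x+z\in S$, and so $G(x)\ge2G(x+z)-G(x+2z)\ge-\eta$. Both claims follow.

*The two rounds.* In the first round evaluate $F$ at $\lceil4d\,144^d\varepsilon^{-d/2}\rceil$ independent uniform points of $9Q$. Let $Z(x)$ be the intersection of the bodies $B_G(x,\varepsilon)$ over all $G\in\mathcal F$ that agree with these values. It contains $(\varepsilon/10)Q$.

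If $z\in\frac12B_G(x,\varepsilon)$, then (11) gives $\frac12B_G(x,\varepsilon)\subset B_G(x+z,2\varepsilon)$. Consequently $z\in\frac12Z(x)$ implies $\frac14Z(x)\subset Z(x+z)$. Applying this also at $x+z$, we obtain

$$\tfrac14Z(x)\subset Z(x+z)\subset4Z(x)\quad\text{for }z\in\tfrac18Z(x). \tag{13}$$

Put $\lambda=2^{-12}$. In the second round evaluate $F$ at a maximal family of points $x^l\in\frac32Q$ for which the sets $x^l+\lambda Z(x^l)$ are pairwise disjoint. These sets lie in $2Q$, and by (13) the integral of $1/|Z|$ over each is at least $(\lambda/4)^d$. The number of points is therefore at most

$$(4/\lambda)^d\int_{2Q}\frac{dx}{|Z(x)|}. \tag{14}$$

*Correctness.* For $x\in\frac32Q$, the set $x+\lambda Z(x)$ meets some $x^l+\lambda Z(x^l)$. Applying (13) at a common point gives $Z(x^l)\subset16Z(x)$, so $x^l\in x+17\lambda Z(x)$.

Now let $x\in Q$. The growth condition in $\mathcal F$ gives $Z(x)\subset4Q$. For $z\in\frac18Z(x)$ we thus have $x+z\in\frac32Q$, and some $x^l$ lies in $x+z+68\lambda Z(x)$. As $68\lambda<1/32$, the second sample is dense in $x+\frac18Z(x)$. By (12), $|G(x)-F(x)|\le\varepsilon$.

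*The expected size.* Let $s_k=2^k\varepsilon^{d/2}$ for $0\le k\le k^*$, where $k^*$ is the last index with $s_k\le2^d$. Fix $x\in2Q$ and $k$, and put $\eta=\max\{\varepsilon,\eta_{s_k}(x)\}$ and $B=B_F(x,\eta)$. Then $|B|\ge s_k$ and $x+B\subset9Q$. Let $E_k(x)$ be the event that the first sample is dense in $x+B$.

By the usual packing argument, $\frac34B$ is covered by at most $13^d$ translates of $\frac18B$ centred in $\frac34B$. The event $E_k(x)$ occurs if the sample meets all of them after translation by $x$. So it fails with probability at most $13^d\exp(-4d\,2^k)\le\exp(-2^k)$.

When $E_k(x)$ occurs, (12) gives $\frac{\varepsilon}{8\eta}B\subset Z(x)$, and hence

$$\frac1{|Z(x)|}\le\frac{8^d}{s_k}\Big(1+\frac{\eta_{s_k}(x)^d}{\varepsilon^d}\Big).$$

By Proposition 6, the integral of the right side over $2Q$ is at most $C^d2^k\varepsilon^{-d/2}$. An index $k\ge1$ is the first for which $E_k(x)$ occurs with probability at most $\exp(-2^{k-1})$. All the events fail with probability at most $\exp(-2^{k^*})\le\exp(-\varepsilon^{-d/2})$, and even then $1/|Z(x)|\le(5/\varepsilon)^d$. Summing these contributions bounds the expectation of (14) by $C^d\varepsilon^{-d/2}$. □

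It remains to make $\Phi_Y$ convex on each box. Let $\sigma=1$ if $p\le2$, and $\sigma=-1$ if $p>2$. Parametrize a box by $x=(x_i)_{i\ne j}\in[0,1]^d$, taking $v_i^{2\sigma}$ affine in $x_i$ for ordinary $i$, and $v_i=\kappa x_i^2$ for small $i$. Let $\Phi_0$ be the value of $\Phi_Y$ at the largest corner of the box.

**Proposition 8.** For a convex problem, $\Phi_0/3\le\Phi_Y\le\Phi_0$ on the box, and the function

$$F_Y(x)=-\sigma\,\frac{\Phi_Y(v(x))}{\Phi_0}+\frac5m\sum_{i\ne j}x_i^2$$

is convex and $14$-Lipschitz.

P r o o f. The largest corner is at most $2v+\kappa$ for every $v$ in the box. By monotonicity and (6), $\Phi_Y(v)\le\Phi_0\le2\Phi_Y(v)+\kappa R\le3\Phi_Y(v)$.

Fix an interior point $x$, let $v=v(x)$, and take $b,\zeta,\Phi$ from (5). Put $\mu=\zeta vb/\Phi$. Then $\langle\mu\rangle=1$, and (6) gives $\mu_i\le x_i^2$ for small $i$. Let $\theta>0$. If $p\le2$, then

$$\Phi_Y(v\theta)\le\|v\theta b\|_p=\Phi\langle\mu\theta^p\rangle^{1/p}\le\Phi\langle\mu\theta^2\rangle^{1/2}.$$

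If $p>2$, then $\mu=\zeta^q$, and (5) with Hölder's inequality gives

$$\Phi_Y(v\theta)\ge\Phi/\|\zeta/\theta\|_q=\Phi\langle\mu\theta^{-q}\rangle^{-1/q}\ge\Phi\langle\mu\theta^{-2}\rangle^{-1/2}.$$

In both cases

$$\sigma\Phi_Y(v\theta)\le\sigma\Phi+\tfrac12\Phi\,\langle\mu(\theta^{2\sigma}-1)\rangle. \tag{15}$$

Substitute $\theta=v(x')/v(x)$. For ordinary $i$, the function $\theta_i^{2\sigma}$ is affine in $x_i'$, with slope at most $3$ in absolute value. For small $i$ it equals $(x_i'/x_i)^{4\sigma}$. At $x'=x$ its first derivative is then $\pm4/x_i$, and its second derivative is at most $20/x_i^2$.

Thus (15) provides a function, smooth near $x$, which touches $F_Y$ from below at $x$. Its Hessian at $x$ is positive semidefinite, and the absolute values of its partial derivatives at $x$ sum to at most $3/2+2+10<14$.

It follows that, for $a>0$, the function $F_Y+a\sum x_i^2$ minus an affine function cannot have an interior maximum on a segment in the open cube. Hence $F_Y+a\sum x_i^2$ is convex, and so is $F_Y$. The gradients of the touching functions are subgradients of $F_Y$, which gives the Lipschitz bound. Both properties extend to the boundary by continuity. □

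**Theorem 3.** For all $m\ge2$, $R\ge2$, $1\le p\le\infty$, $0<\varepsilon\le1/20$ and $k\ge2$,

$$(cL/\sqrt\varepsilon)^{m-1}\le N_k\le(CL/\sqrt\varepsilon)^{m-1}.$$

The upper bound is attained by a randomized two-round method.

P r o o f. The lower bound is Proposition 4. For the upper bound, apply Proposition 7 in all boxes simultaneously, to the functions $F_Y((x+1)/2)/7$ and with accuracy $\varepsilon/21$. Add the largest corners to the first round, so that each $\Phi_0$ is known. By Proposition 1, the expected number of weights is at most $(CL/\sqrt\varepsilon)^d$.

Let $P$ be the set of points received, and let $Y'=\operatorname{conv}P$. Since $Y'\subset Y+\mathbb R^m_+$, we have $\Phi_{Y'}\ge\Phi_Y$, with equality at every submitted weight. Proposition 8 applies to both $Y$ and $Y'$, with the same $\Phi_0$. Proposition 7 therefore gives, on every box,

$$\Phi_{Y'}\le\Phi_Y+\varepsilon\Phi_0/3\le(1+\varepsilon)\Phi_Y.$$

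Given $w>0$ and $y\in Y$, scale their Hölder weight $v$ into a box, and let $b\in Y'$ attain $\Phi_{Y'}(v)$. By Hölder's inequality and (3),

$$\langle wb\rangle\le\Phi_{Y'}(v)\|w/v\|_q\le(1+\varepsilon)\|vy\|_p\|w/v\|_q=(1+\varepsilon)\langle wy\rangle.$$

Some point of $P$ satisfies the same bound, so (2) holds. Finally, abandon the second round if the total would exceed twice the bound on its expectation. By Markov's inequality this happens with probability at most $1/2$. □

## 6. CONCLUDING REMARKS

Proposition 2 uses optimality only through (4). If each scalarized problem is solved only within a factor $\alpha$, the same list therefore gives the factor $\alpha(1+\varepsilon)$.

One may also apply Proposition 2 with $p=2$ to the set $\{y^r:y\in Y\}$, where $1\le r\le1/\varepsilon$, with tolerance $r\varepsilon$. This shows that the solutions of $(CL\sqrt{r/\varepsilon})^{m-1}$ pre-set $L_{2r}$-problems contain a $(1+\varepsilon)$-optimal solution of every weighted $L_r$-problem, without any convexity assumption.

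We have kept the goals strictly above the individual maxima. If they coincide, positive weights can miss properly Pareto optimal points. On the segment $y_1+y_2=2$, $y\ge0$, the point $(0,2)$ is not optimal for any positive weights when $p>1$. Proposition 6 of [20], which we have not used, thus needs a restriction at such points.

Our results count scalarized problems. We have not bounded the work needed to select the second round in Theorem 3, and we do not know whether two deterministic rounds suffice there. We also do not know whether another pre-set family of scalarizing functions can reduce the factor $2$ found in Section 4.
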